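\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ps}{{\pi^*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lp}{\Lambda^{\mathrm{pair}}}

\title{Profit and Consumer Harm\\ When Captivity Is Partial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{tekdir2026a} shows that the welfare outcomes of a duopoly with fully captive and fully contested consumers, over all compositions and public segmentations, form a lens. I keep a common demand curve, with increasing elasticity or unit demand, but allow arbitrary switching costs and private signals. With three or more firms I find the new set of outcomes exactly. With two firms, the worst loss of consumer surplus relative to marginal-cost pricing at industry profit $\pi$ is $\pi(\ln\ln(\ps/\pi)+o(1))$ as $\pi\to0$, where $\ps$ is monopoly profit. By comparison, it is proportional to $\pi$ in the original lens and is $\pi(\ln(\ps/\pi)+O(1))$ with three firms. If each consumer can buy from at most two firms, loss per dollar of profit is at most the entropy of profit shares across firms and signals, plus a constant that depends only on demand. A proportional bound therefore survives in a publicly segmented duopoly, while with $S$ private signals per firm the worst ratio is $\ln S+O(1)$.
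\end{abstract}

\section{Introduction}\label{sec:intro}

Loyalty usually has a price. A household that ignores a slightly cheaper energy tariff will move for a large enough saving, and moving takes time and trouble. That cost reduces the household's surplus but appears in no firm's accounts. A regulator may know the demand curve and observe that the industry earns little, yet know nothing about how attached consumers are or what data the firms hold. This paper asks how much harm to consumers is consistent with such an observation.

\citet{tekdir2026a} answers the question when attachment is all or nothing. He works in the duopoly of \citet{armstrong2019} and \citet{csz2026}, where each consumer is either captive to one firm or buys from the cheaper one, and he varies both the composition of the market and its public segmentation. The resulting pairs of consumer surplus and profit form a lens. With downward-sloping demand its upper edge lies below the outcome of a single sure price, except at its endpoints. Its lower edge is the chord from Bertrand competition to monopoly. The chord is a useful guarantee: an industry that earns one percent of monopoly profit does at most one percent of the harm of monopoly.

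I study how far these conclusions extend. Consumers still share one demand curve, but each may bear any cost, from zero to infinity, when she leaves her home firm. There may be more than two firms, and their signals may be private. By \emph{loss} I mean the shortfall of consumer surplus, net of switching costs, from its level under marginal-cost pricing.

\paragraph{Results} With three or more firms I characterize the achievable set exactly (Theorem~\ref{thm:wide}). Its upper edge is the sure-price curve, which an unsegmented duopoly already reaches. Its width at profit $\pi$ is $\pi\ln(p^*/p(\pi))$, where $p^*$ is the monopoly price and $p(\pi)$ is the sure price that earns $\pi$.

The main result concerns the lower edge with two firms (Theorem~\ref{thm:loglog}). The chord fails, and no constant multiple of profit can replace it. The failure is very slow, however. As $\pi\to0$, the worst loss per dollar of profit is $\ln\ln(\ps/\pi)+o(1)$, where $\ps$ is monopoly profit. The error is additive, and the demand curve affects only the error. The same law holds over all markets, with any number of firms, in which no consumer has more than two options.

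In such markets, a large ratio of loss to profit requires profit to be divided among many firms or many private signals. The ratio is at most the entropy of this division plus a constant (Theorem~\ref{thm:entropy}). In a publicly segmented duopoly, Tekdir's guarantee therefore survives up to a constant factor, however many segments there are. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Switching costs & Firms & Information & Worst loss per dollar of profit\\
\midrule
$0$ or $\infty$ & $2$ & public & constant \citep{tekdir2026a}\\
arbitrary & $2$ & public & bounded\\
arbitrary & $2$ & $S$ signals per firm & $\ln S+O(1)$\\
arbitrary & $2$ & any & $\ln\ln(\ps/\pi)+o(1)$\\
arbitrary & $\ge3$ & any, or none & $\ln(\ps/\pi)+O(1)$\\
\bottomrule
\end{tabular}
\caption{Worst cases for a fixed demand satisfying Assumption~\ref{ass}. The first three rows take the supremum over positive profits. The last two hold profit at $\pi$ and let $\pi\to0$.}
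\label{tab:summary}
\end{table}

\paragraph{Mechanism} A firm that charges a high price may drive away many customers, each of whom pays a switching cost, and still find no price cut worthwhile. If two rivals compete for the customers who leave, nobody profits from them, and the loss can far exceed industry profit. A single rival, in contrast, has market power over these customers. It keeps its price low only if it cannot tell them apart from others on whom it already earns enough. Harm then has to be backed by the profit of both firms.

Private signals let the same profit serve as backing many times. A low price can attract customers fleeing several higher prices, provided these prices lie at different scales, because no single price increase exploits all the groups at once. The ratio of loss to profit grows with the logarithm of the number of scales, and about $\ln(\ps/\pi)$ scales are available. This is the source of the iterated logarithm.

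Theorem~\ref{thm:wide} uses familiar equal-revenue arguments and serves as a benchmark. My main contributions are a ladder of prices that produces the iterated logarithm, an accounting argument that matches it, and the entropy bound. I do not determine the exact lower edge for a duopoly at intermediate profits.

\paragraph{Outline} After the model in Section~\ref{sec:model}, Section~\ref{sec:wide} treats three or more firms and Section~\ref{sec:pair} treats consumers with two options. Section~\ref{sec:example} gives numbers for linear demand, and Section~\ref{sec:conclusion} lists what remains open. Three proofs are deferred to the Appendix.

\subsection{Related Literature}

The question and the demand assumptions come from \citet{tekdir2026a}, whose model descends from \citet{varian1980} and \citet{narasimhan1988}. The concavity of consumer surplus in profit is due to \citet{armstrong2019}. Heterogeneous switching costs are studied by \citet{klemperer1987}. \citet{armstrong2022} describe the distributions of relative preferences that support a given symmetric duopoly price, and my construction of the upper edge is of that kind. The lower edge in Theorem~\ref{thm:wide} uses the equal-revenue distributions of \citet{bbm2015} and \citet{condorelli2020}. In \citet{tekdir2026b} the same integral bounds the surplus that a monopolist's customers keep. \citet{condorelli2022} find the surplus pairs of Cournot competition when demand is unknown.

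\citet{bbm2021} bound prices over all information structures for a given distribution of the number of quotes that consumers obtain. \citet{elliott2025} and \citet{bbm2025} design information for differentiated firms when the distribution of preferences is given. I leave that distribution free and hold profit fixed. My upper bounds add up weighted no-deviation inequalities, a method used by \citet{bbm2021} and, for the efficiency of auctions, by \citet{syrgkanis2013}.

\section{Model}\label{sec:model}

\subsection{Consumers, Firms, and Markets}

There are $n\ge2$ firms with zero marginal cost. Consumers have total mass one, quasilinear preferences, and the same demand curve $D$.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item Wherever it is positive, including at $p=0$, $D$ is twice differentiable and strictly decreasing. Its elasticity $\eta(p)=-pD'(p)/D(p)$ increases strictly and reaches one at $p^*$.
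\item Demand is one unit up to the price $p^*$ and zero above it.
\end{enumerate}
\end{assumption}

Prices lie in $[0,p^*]$; higher prices would be weakly dominated. Write $\ps=p^*D(p^*)$. For an \emph{offer} $x\in[0,\ps]$, let $p(x)$ be the price that earns $x$ per customer and let $v(x)=\int_{p(x)}^\infty D$ be the surplus it leaves.

A consumer's \emph{type} is a vector $\delta\in[0,\infty]^n$ with $\min_i\delta_i=0$. She bears the lump-sum \emph{switching cost} $\delta_i$ if she buys from firm $i$. Her \emph{home firm} is the first firm with $\delta_i=0$, and her \emph{options} are the firms with $\delta_i<\infty$. A consumer with one option is captive. A \emph{market} is a distribution of types. It is \emph{pairwise} if every consumer has at most two options, as is automatic in a duopoly. The markets of \citet{tekdir2026a} are those supported on $(0,\infty)$, $(\infty,0)$ and $(0,0)$.

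\subsection{Measuring Prices by the Surplus They Remove}

To compare prices with switching costs, I describe the price $p$ by its \emph{burden} $t=\int_0^pD$. Burdens lie in $[0,b]$, where $b=v(0)-v(\ps)$. Let $g(t)=pD(p)$ be the corresponding offer, and let $w=g^{-1}$, so that $w(x)=v(0)-v(x)$. Since $g'(t)=1-\eta(p)$, with $\eta=0$ under unit demand, $g$ is strictly increasing and concave. With $\kappa=b/\ps$,
\begin{equation}\label{eq:g}
\frac t\kappa\le g(t)\le t,\qquad \frac{dt}{g(t)}=\frac{dp}{p}.
\end{equation}
For $t>b$ I set $g(t)=\ps$, which preserves concavity.

The function $h(t)=1/g(t)-1/t\ge0$ measures the departure from unit demand. It is bounded on $(0,b]$, because $t-g(t)=\int_0^p(D(z)-D(p))\,dz=O(p^2)$ and $tg(t)\ge p^2D(p^*)^2$. By \eqref{eq:g},
\begin{equation}\label{eq:h}
\int_0^bh=\lim_{p\to0}\Bigl(\ln\frac{p^*}{p}-\ln\frac bt\Bigr)=\ln\frac{p^*D(0)}{b}=\ln\frac{D(0)}{D(p^*)}-\ln\kappa .
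\end{equation}

Facing burdens $t_1,\dots,t_n$, a consumer buys from a firm that minimizes $t_i+\delta_i$. Ties are broken by any fixed rule. Her loss is
\[
Y=\min_i\,(t_i+\delta_i)\le b,
\]
and her surplus is $v(0)-Y\ge0$.

\subsection{Information and Equilibrium}

An \emph{information structure} draws signals $s_1,\dots,s_n$ from finite sets, jointly with the type. Firm $i$ sees only $s_i$. In a \emph{public segmentation} all signals coincide. Firms choose burdens simultaneously and may randomize independently. The solution concept is Bayes--Nash equilibrium. I write $\pi$ for expected industry profit, $L=\E Y$ for expected loss, and $c=v(0)-L$ for consumer surplus.

Define firm $i$'s \emph{reservation burden} by
\[
r_i=\min_{j\ne i}\,(t_j+\delta_j)-\delta_i\in[-\infty,\infty].
\]
The firm sells if $t_i<r_i$, and only if $t_i\le r_i$. Conditional on $s_i$, its burden $t_i$ is independent of the type and of its rivals' burdens, and hence of $r_i$. If $i$ is the home firm, then $Y=\min\{t_i,r_i\}$. Let $R_i$ be firm $i$'s equilibrium expected profit conditional on $s_i$, so that $\sum_i\E R_i=\pi$.

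\begin{lemma}[equilibrium constraints]\label{lem:ic}
In every equilibrium and for every $u\in(0,b]$,
\begin{equation}\label{eq:ic}
\Pr(r_i\ge u\mid s_i)\le\frac{R_i}{g(u)},\qquad\text{and hence}\qquad\sum_i\Pr(r_i\ge u)\le\frac{\pi}{g(u)} .
\end{equation}
Moreover, $R_i=0$ almost surely on $\{t_i=0\}$, and $\sum_i\E[R_i/g(t_i);\,t_i>0]\le1$.
\end{lemma}

\begin{proof}
A burden $u'<u$ earns at least $g(u')\Pr(r_i\ge u\mid s_i)$. Letting $u'\uparrow u$ gives \eqref{eq:ic}. A firm almost surely chooses an optimal burden, so $R_i=g(t_i)\Pr(i\text{ sells}\mid s_i,t_i)$. The remaining claims follow, since the firms' probabilities of selling add up to one.
\end{proof}

\subsection{The Question}

Let $\U_n$ be the set of equilibrium pairs $(c,\pi)$ over all $n$-firm markets and all information structures. Let $\Lambda_n(\pi)$ be the supremum of $L$ over those with profit $\pi$. Define $\Lp(\pi)$ in the same way over pairwise markets with any number of firms, so that $\Lambda_2\le\Lp$.

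The point of comparison is Theorem~1 of \citet{tekdir2026a}. Under Assumption~\ref{ass}(a), with two firms, switching costs in $\{0,\infty\}$ and public segmentation, the outcomes are exactly those with
\[
v(0)-\kappa\pi\le c\le C^{\mathrm{sym}}(\pi),\qquad 0\le\pi\le\ps .
\]
Here $C^{\mathrm{sym}}(\pi)$ is consumer surplus in the unsegmented market in which a share $\pi/(2\ps)$ is captive to each firm, and $C^{\mathrm{sym}}(\pi)<v(\pi)$ for $0<\pi<\ps$. The chord is the bound $L\le\kappa\pi$.

\section{The Wider Lens}\label{sec:wide}

\begin{theorem}[three or more firms]\label{thm:wide}
Under Assumption~\ref{ass}, for every $n\ge3$,
\[
\U_n=\Bigl\{(c,\pi):\ 0\le\pi\le\ps,\ \ v(\pi)-\pi\ln\frac{p^*}{p(\pi)}\le c\le v(\pi)\Bigr\},
\]
where the logarithmic term is read as zero at $\pi=0$. This set contains $\U_2$. Both edges are reached in pure strategies without any information, the upper edge with two firms and the lower edge with three.
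\end{theorem}

\begin{proof}
\emph{Bounds.} Let $n\ge2$. A consumer who pays the offer $x$ loses at least $w(x)$. Since $w$ is convex, $L\ge w(\pi)$, that is, $c\le v(\pi)$. In the other direction, $Y\ge u$ implies $r_i\ge u$ for the home firm $i$. By \eqref{eq:ic} and \eqref{eq:g},
\begin{equation}\label{eq:log}
L=\int_0^b\Pr(Y\ge u)\,du\le\int_0^b\min\Bigl\{1,\frac{\pi}{g(u)}\Bigr\}du=w(\pi)+\pi\ln\frac{p^*}{p(\pi)} .
\end{equation}
The points with $\pi=0$ and $\pi=\ps$ come from a fully contested and a fully captive market. Fix $0<\pi<\ps$. In what follows, firms that are not mentioned are nobody's option.

\emph{Upper edge.} Put $t=w(\pi)$. Firms 1 and 2 are each home to half of the consumers. The cost $\delta$ of switching to the other firm satisfies $\Pr(\delta\ge u)=\pi/g(t+u)$ for $u\ge0$. Let both firms choose $t$ and earn $\pi/2$. A move to $t+u$ also earns $\pi/2$. A move to $t-u$ earns
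\[
\frac{g(t-u)}2\Bigl(2-\frac{\pi}{g(t+u)}\Bigr)\le\frac{g(t-u)\,g(t+u)}{2\pi}\le\frac\pi2 .
\]
The first inequality uses $2-1/z\le z$, and the second uses $g(t-u)+g(t+u)\le2\pi$. So this is an equilibrium. Nobody switches, and $c=v(\pi)$.

\emph{Lower edge.} Firm 1 is everyone's home. Each consumer has $\delta_2=\delta_3=\delta$, where $\Pr(\delta\ge u)=\min\{1,\pi/g(u)\}$ for $u>0$. Firm 1 chooses $b$, and firms 2 and 3 choose zero. Firm 1 earns $\pi$ and cannot earn more. Neither rival can sell at a positive price. Here $Y=\min\{\delta,b\}$, so \eqref{eq:log} holds with equality.

\emph{Interior.} Pool these two markets in any proportion and announce publicly to which of them each consumer belongs.
\end{proof}

The market on the upper edge has a share $\pi/(2\ps)$ captive to each firm, exactly as in Tekdir's best market. The only change is that the other consumers have finite, dispersed switching costs. These remove the need to randomize and are never paid. On the lower edge switching costs are paid. Since $p(\pi)$ lies between $\pi/D(0)$ and $\pi/D(p^*)$,
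\[
\Lambda_n(\pi)=\pi\bigl(\ln(\ps/\pi)+O(1)\bigr)\qquad(n\ge3).
\]

\section{Two Options per Consumer}\label{sec:pair}

The lower edge above needs a third firm to hold down the second firm's price. Suppose instead that a consumer's only options are her home firm $i$ and one rival $j$. Then $r_i=t_j+\delta_j$ and $r_j=t_i-\delta_j$, so
\begin{equation}\label{eq:margin}
t_i-r_i=r_j-t_j .
\end{equation}
The cut that the losing firm needs in order to win her equals the increase that the winning firm can afford. The upper bounds of this section rest on this identity.

\subsection{Dividing the Loss between Two Firms}

I charge part of each switcher's loss to the firm that serves her and the rest to the firm she leaves. The first part depends on the margin in \eqref{eq:margin}. Fix $a\in[0,b)$ and a continuous nondecreasing function $\theta$ on $[0,b]$ with $\theta(0)=0$. Write $z_+=\max\{z,0\}$, and for $t,r\in[0,b]$ define
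\[
\psi(t,r)=\begin{cases}\bigl(r-a-\theta(t-r)\bigr)_+&\text{if }r\le t,\\[2pt]\max\{t-a,\ \theta(r-t)\}&\text{if }r\ge t,\end{cases}
\qquad\quad J(t)=\int_0^b\frac{\psi(t,dr)}{g(r)} .
\]
The function $\psi(t,\cdot)$ is continuous and nondecreasing with $\psi(t,0)=0$, and $J(t)$ is a Stieltjes integral with respect to it.

\begin{lemma}[accounting]\label{lem:account}
Suppose $J(t)\le\lambda+\mu/g(t)$ for all $t\in(0,b]$, where $\lambda,\mu\ge0$. Then every equilibrium of a pairwise market, under any information structure, satisfies $L\le a+\lambda\pi+\mu$.
\end{lemma}

\begin{proof}
Let $\bar r_i$ be the point of $[0,b]$ nearest to $r_i$. I claim that
\begin{equation}\label{eq:split}
Y\le a+\sum_i\psi(t_i,\bar r_i).
\end{equation}
Let $j$ be the seller. If $\delta_j=0$, then $Y=t_j\le\bar r_j$, so $\psi(t_j,\bar r_j)\ge Y-a$. Otherwise the consumer has left her home firm $i$, and $Y=r_i\le t_i$. Put $d=t_i-r_i$. By \eqref{eq:margin}, $r_j=t_j+d$, and $r_j\le t_i\le b$. Hence $\psi(t_i,\bar r_i)\ge Y-a-\theta(d)$ and $\psi(t_j,\bar r_j)\ge\theta(d)$. All other terms are nonnegative, which proves \eqref{eq:split}.

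Next,
\[
\E[\psi(t_i,\bar r_i)\mid s_i,t_i]=\int_0^b\Pr(r_i\ge r\mid s_i)\,\psi(t_i,dr).
\]
By Lemma~\ref{lem:ic}, this is almost surely zero when $t_i=0$, and it is at most $R_i(\lambda+\mu/g(t_i))$ when $t_i>0$. Take expectations, sum over firms, and use the last inequality of Lemma~\ref{lem:ic}.
\end{proof}

\subsection{A Ladder of Prices}

\begin{lemma}[the ladder]\label{lem:ladder}
Let $m\ge2$ and $M\ge1$ be integers. Put $q=m/(m-1)$ and $\tau=\lceil m\ln(1+M/m)\rceil$, and suppose that $\tau<M$. For every $\pi\in(0,\ps q^{-M}]$ there is a pure-strategy equilibrium with profit $\pi$ and
\begin{equation}\label{eq:ladder}
\frac L\pi\ge\Bigl(1-\frac\tau M\Bigr)\ln\frac{M-\tau}{m}-\frac mM .
\end{equation}
It can be realized in a symmetric duopoly with $M+1$ private signals per firm, and also in a pairwise market with $M+1$ firms and no information.
\end{lemma}

\paragraph{How the ladder works} There are $M$ positive offers, or rungs, each $q$ times the one below, and all earn the same profit. Every rung loses customers to all the positive rungs at least $\tau$ steps beneath it. The groups that arrive at a rung from above shrink geometrically with the height they come from, so raising the price to exploit them does not pay. The consumers who leave a rung have switching costs of equal-revenue form, so cutting the price to keep them does not pay either. A typical rung loses about $M/m$ times as many customers as it serves, and their loss is about $\ln(M/m)$ times its profit. The Appendix gives the exact masses.

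\subsection{The Worst Loss}

\begin{theorem}[the iterated logarithm]\label{thm:loglog}
Under Assumption~\ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item As $\pi\to0$,
\[
\frac{\Lambda_2(\pi)}{\pi}=\ln\ln\frac{\ps}{\pi}+o(1)\qquad\text{and}\qquad\frac{\Lp(\pi)}{\pi}=\ln\ln\frac{\ps}{\pi}+o(1).
\]
\item For every $0<\pi<\ps$,
\[
\kappa\pi<\Lambda_2(\pi)\le\Lp(\pi)<\Lambda_3(\pi).
\]
\end{enumerate}
\end{theorem}

Part~(ii) places the lower edge for a duopoly strictly between Tekdir's chord and the edge in Theorem~\ref{thm:wide}, at every interior profit. Part~(i) locates it near Bertrand competition. It also shows that the step from $\ln\ln$ to $\ln$ comes from the consumer's third option, since extra firms do not change the law while markets stay pairwise.

The proof, in the Appendix, uses a ladder with $M=m^2$ and $m$ close to $\ln(\ps/\pi)$. For the matching upper bound, $\theta$ is chosen so that, up to small errors, a firm's charge per dollar of profit has the same bound at every price. A firm with a high price is charged mostly for the customers it loses, and a firm with a low price mostly for those it attracts. The worst market varies with $\pi$, so the theorem limits what can be inferred from profit. It does not rank information structures within a given market.

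\subsection{How Much Information the Harm Requires}

Call a firm together with one of its signals a \emph{cell}. The cell $\alpha=(i,s)$ earns $\Pi_\alpha=\E[R_i;\,s_i=s]$, and these amounts add up to $\pi$. For $\pi>0$, the entropy of profit shares is
\[
H=\sum_{\alpha:\,\Pi_\alpha>0}\frac{\Pi_\alpha}{\pi}\ln\frac{\pi}{\Pi_\alpha}.
\]
Without signals this is the usual entropy index of concentration, computed from profits.

\begin{theorem}[the entropy bound]\label{thm:entropy}
Under Assumption~\ref{ass}, let $K=2+\ln\bigl(2D(0)/D(p^*)\bigr)$, and consider pure or mixed equilibria of pairwise markets with $\pi>0$.
\begin{enumerate}[label=(\roman*)]
\item Under every information structure, $L\le(H+K)\,\pi$.
\item With $n$ firms and public segmentation, the supremum of $L/\pi$ is at most $\ln n+K$ and at least $\ln n-O(1)$.
\item With two firms and at most $S$ signals per firm, the supremum of $L/\pi$ is at most $\ln(2S)+K$ and at least $\ln S-O(1)$.
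\end{enumerate}
\end{theorem}

The bound in (ii) does not depend on the number of segments. Public data cannot make the ratio unbounded in a duopoly, however detailed they are, whereas private data can. The restriction to pairwise markets is needed: on the lower edge of Theorem~\ref{thm:wide} a single cell earns all the profit, so $H=0$, and yet $L/\pi$ is unbounded.

\paragraph{Unit demand} The constant for a publicly segmented duopoly cannot in general be reduced to $\kappa$. Take unit demand with $p^*=1$, where Tekdir's lens is the line $c=1-\pi$. Firm 1 is everyone's home, and three quarters of consumers are captive. The others have switching cost $z-\frac13$, where $z$ has density $\frac34z^{-2}$ on $(\frac34,1)$. The prices $1$ and $\frac13$ form an equilibrium. Firm 1 earns $\frac34$ at every price in $[\frac34,1]$ and less below. Firm 2 earns $\frac1{12}$ and gains no customers from a cut. At the price $\frac13+u$ it sells nothing if $u>\frac14$, and for $0\le u\le\frac14$ it earns
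\[
\Bigl(\frac13+u\Bigr)\Bigl(1-\frac{3}{4(1-u)}\Bigr)\le\frac34\Bigl(\frac19-u^2\Bigr)\le\frac1{12}.
\]
Profit is $\frac56$, and $c=1-\frac34(1+\ln\frac43)\approx0.034$, against $\frac16$ on the line.

\section{The Linear Demand $D(p)=2-p$}\label{sec:example}

\subsection{Benchmarks}

Here $p^*=\ps=1$ and $b=\kappa=\frac32$. The price $p$ has burden $2p-p^2/2$, and $p(\pi)=1-\sqrt{1-\pi}$. At $\pi=0.5$, \citet{tekdir2026a} finds that consumer surplus ranges from $1.250$ to $1.444$. With partial captivity and three firms, Theorem~\ref{thm:wide} gives the range from $0.843$ to $1.457$, which is more than three times as wide. Nearly all of the difference is at the bottom.

\subsection{A Duopoly below the Chord}

Because the iterated logarithm grows so slowly, it is useful to see the chord fail at a moderate profit and with little data. Suppose firm 1 observes only whether it is the consumer's home firm, and firm 2 observes nothing. Firm 1 charges its own customers $1$ and the others $0$. Firm 2 charges $0.1$, which is an offer of $0.19$ and a burden of $0.195$. Before normalization there are three groups.
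\begin{enumerate}
\item A mass $1$ is captive to firm 1.
\item A mass $\frac13$ has home firm 1 and switching cost $w(z)-0.195$, where $z$ has density $z^{-2}$ on $(\frac34,1)$. These consumers switch.
\item A mass $1$ has home firm 2. For $u\ge0.195$, the mass with switching cost at least $u$ is $\frac13(0.76/g(u)-1)_+$. These consumers stay.
\end{enumerate}
Among its own customers, firm 1 sells at most $1/x$ at the offer $x$, so the monopoly price is optimal. It cannot sell to the third group at any positive price. Firm 2 earns $0.76/3$ and gains no customers from a cut. At an offer $x\in(0.19,0.76]$ it sells at most $0.76/(3x)$. At higher offers it sells nothing: the third group has left, and the second leaves once the burden exceeds $0.195+b-w(\frac34)=0.82$, which is below $w(\frac34)=0.875$. So these prices form an equilibrium.

The total loss of the first two groups is $\int_0^b\min\{\frac43,1/g(u)\}\,du=\frac76+\ln2$. Dividing by the total mass $\frac73$ gives
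\[
\pi=\frac{3.76}{7}\approx0.537,\qquad c=2-\frac37\Bigl(\frac76+\ln2+0.195\Bigr)\approx1.119 .
\]
At this profit the chord gives $1.194$.

\section{Conclusion}\label{sec:conclusion}

In the lens of \citet{tekdir2026a}, consumer loss is at most proportional to industry profit. With arbitrary switching costs, a proportional bound still holds for two firms and public information. Private signals raise the worst ratio of loss to profit to an iterated logarithm, and a third option raises it to a logarithm. Low profit still implies low harm in each case, but the strength of the inference depends on how many options consumers have and on whether firms see the same data.

Two problems remain open. One is the exact lower edge for a privately informed duopoly away from zero profit. The other is the best constant for a publicly segmented duopoly, and in particular whether the chord itself survives there when demand is linear.

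\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:ladder}}

\emph{Step 1: the rungs.} Set
\[
x_M=\frac\pi M\sum_{i=0}^{M-1}q^i\le\pi q^M\le\ps,\qquad x_j=q^{\,j-M}x_M\quad(1\le j\le M),\qquad x_0=0 .
\]
Then $\sum_{j=1}^M1/x_j=M/\pi$. For $\tau<k\le M$ let $N_k=1+(k-\tau)/m$. Since $\ln q\ge1/m$,
\begin{equation}\label{eq:tau}
q^\tau\ge1+M/m\ge N_k .
\end{equation}

\emph{Step 2: the consumers.} I first treat each rung as a separate firm, with rung $j$ offering $x_j$. Every consumer is assigned a home rung and a rival rung, and no other firm is an option for her. Masses will be normalized at the end.

\emph{Switchers.} For each pair $(j,k)$ with $1\le j\le k-\tau$ and $k\le M$, a mass $1/(mx_k)$ has home rung $k$ and rival rung $j$. Such a consumer has switching cost $w(z)-w(x_j)$, where $z$ has density proportional to $z^{-2}$ on $(x_k/N_k,\,x_k)$. The cost is positive, because \eqref{eq:tau} gives $x_k/N_k\ge x_{k-\tau}\ge x_j$. She buys from the rival and loses $w(z)<w(x_k)$.

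The mass leaving rung $k$ is $(k-\tau)/(mx_k)=(N_k-1)/x_k$, which is the integral of $z^{-2}$ over $(x_k/N_k,x_k)$. So the mass density of $z$ among those who leave rung $k$ is exactly $z^{-2}$. The mass arriving at rung $j$ from rungs $k$ and higher is at most
\begin{equation}\label{eq:tail}
\frac1{mx_k}\sum_{i\ge0}q^{-i}=\frac1{x_k}.
\end{equation}
In particular, the total mass $\sigma_j$ arriving at rung $j$ is at most $q^{-\tau}/x_j$.

\emph{Stayers.} For each $j\ge1$, a mass $1/x_j-\sigma_j>0$ has home rung $j$ and rival rung $0$. For $u\ge w(x_j)$, the mass of them with switching cost at least $u$ is $(1/g(u)-\sigma_j)_+$. Any mass that remains at $u=b$ is thus captive. These consumers buy at home and lose $w(x_j)$.

Finite switching costs have no atoms, so ties have probability zero, also after a deviation.

\emph{Step 3: equilibrium.} Rung $0$ cannot sell at a positive offer. Rung $j\ge1$ sells to a mass $1/x_j$ and earns $1$.

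If it cuts its offer to $x\in(0,x_j)$, its only new customers are its own switchers with $z\ge x$. Their mass is at most $1/x-1/x_j$, so it sells at most $1/x$.

If it raises its offer to $x>x_j$, it gains nobody and keeps a mass $(1/x-\sigma_j)_+$ of stayers. It keeps a switcher from rung $k$ only if $x_k\ge x$. By \eqref{eq:tail}, such switchers have mass at most $\min\{\sigma_j,1/x\}$. Again it sells at most $1/x$. No deviation earns more than $1$.

For the duopoly, let a fair coin decide which firm is the consumer's home. Tell the home firm her home rung and the other firm her rival rung, without revealing the roles. A firm with signal $j$ then faces the same population as rung $j$, with all masses halved. Offering $x_j$ after signal $j$ is therefore an equilibrium with the same outcome.

\emph{Step 4: profit and loss.} Total mass is $\sum_j1/x_j=M/\pi$ and total profit is $M$, so profit per consumer is $\pi$. Because $w(z)\ge z$, those who leave rung $k$ lose at least $\int_{x_k/N_k}^{x_k}dz/z=\ln N_k$ in total. The stayers at rung $j$ lose at least $1-x_j\sigma_j\ge1-q^{-\tau}\ge1-m/M$. Finally,
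\[
\sum_{k=\tau+1}^M\ln N_k\ge\int_0^{M-\tau}\ln\frac um\,du\ge(M-\tau)\ln\frac{M-\tau}{m}-M .
\]
Adding the losses of the stayers and dividing by total profit $M$ gives \eqref{eq:ladder}. \qed

\subsection*{Proof of Theorem~\ref{thm:loglog}}

All implied constants depend only on $D$.

\emph{Step 1: the lower bound in (i).} For small $\pi$ put $m=\lfloor\ln(\ps/\pi)\rfloor-2$ and $M=m^2$. Then $\tau/M=O((\ln m)/m)$, so $\tau<M$. Also $M\ln q\le m^2/(m-1)\le m+2$, so $\pi\le\ps q^{-M}$. Lemma~\ref{lem:ladder} gives
\[
\frac{\Lambda_2(\pi)}{\pi}\ge\ln m-O\Bigl(\frac{(\ln m)^2}{m}\Bigr)=\ln\ln\frac\ps\pi-o(1).
\]

\emph{Step 2: the upper bound in (i).} Let $A=\sup_{(0,b]}h$, $y=\ln(b/\pi)$ and $C=\sqrt y$. I apply Lemma~\ref{lem:account} with $a=0$ and
\[
\theta(u)=\frac{u\,e^{Au}}{\phi(u)},\qquad\phi(u)=C+\bigl(\ln(u/\pi)\bigr)_+ .
\]
Choose $B\ge0$ such that $e^{Au}(1+Au)\le1+Bu$ on $[0,b]$. Put $\varepsilon=(1+Bb)/C$, and take $\pi$ small enough that $\varepsilon\le\frac12$. Then $\phi\ge C\ge2$. For $u\ne\pi$ we have $u\phi'(u)\in\{0,1\}$, so
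\begin{equation}\label{eq:theta}
0\le\theta'(u)=\frac{e^{Au}}{\phi(u)}\Bigl(1+Au-\frac{u\phi'(u)}{\phi(u)}\Bigr)\le\frac{1+Bu}{\phi(u)}\le\varepsilon .
\end{equation}
Thus $\theta$ is nondecreasing and $\theta(u)\le\varepsilon u$. Fix $t\in(0,b]$ and write
\[
J(t)=\underbrace{\int_0^t\frac{\psi(t,dr)}{r}}_{I_1}+\underbrace{\int_t^b\frac{\psi(t,dr)}{r}}_{I_2}+\underbrace{\int_0^bh(r)\,\psi(t,dr)}_{I_3}.
\]

\emph{Customers lost.} Let $r_0\in(0,t)$ be the unique solution of $r_0=\theta(t-r_0)$. The function $\psi(t,\cdot)$ vanishes below $r_0$ and has slope at most $1+\varepsilon$ on $[r_0,t]$. Since $r_0\le\varepsilon t$,
\[
r_0\ge\theta\bigl((1-\varepsilon)t\bigr)\ge\frac{(1-\varepsilon)\,t\,e^{A(1-\varepsilon)t}}{\phi(t)} .
\]
Using $\phi(t)\le\phi(b)=C+y\le2y$, I obtain
\[
I_1\le(1+\varepsilon)\ln\frac t{r_0}\le\ln\phi(t)-At+O(\varepsilon\ln y).
\]

\emph{Customers won.} For $r\ge t$, $\psi(t,r)=\max\{t,\theta(r-t)\}$. This is constant while $r-t\le t$, and its slope is at most $\theta'(r-t)$ afterwards. Substituting $u=r-t$ and using \eqref{eq:theta},
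\[
I_2\le\int_t^b\frac{\theta'(u)}{u}\,du\le\int_t^b\frac{du}{u\,\phi(u)}+\frac{Bb}{C}
=\ln\frac{\phi(b)}{\phi(t)}+\frac{(\ln(\pi/t))_+}{C}+\frac{Bb}{C}.
\]
Here $(\ln(\pi/t))_+\le\pi/t\le\pi/g(t)$.

\emph{Curvature of demand.} The last term satisfies $I_3\le A\,\psi(t,b)\le At+A\varepsilon b$.

In the sum, the terms $\ln\phi(t)$ and $At$ cancel. Uniformly in $t$,
\[
J(t)\le\ln(y+\sqrt y)+O\Bigl(\frac{\ln y}{\sqrt y}\Bigr)+\frac{\pi/C}{g(t)} .
\]
Lemma~\ref{lem:account}, with $\mu=\pi/C$, gives $\Lp(\pi)/\pi\le\ln y+O((\ln y)/\sqrt y)$. Since $y=\ln(\ps/\pi)+\ln\kappa$ and $\Lambda_2\le\Lp$, this proves (i).

\emph{Step 3: the chord fails at every interior profit.} Fix $0<\pi<\ps$. By Step~1, some duopoly outcome has profit $\pi_0<\pi$ and loss above $\kappa\pi_0$. A fully captive market has profit $\ps$ and loss $\kappa\ps$. Pool the two with the weights that give profit $\pi$, and add to each firm's signal the market to which the consumer belongs. The resulting loss exceeds $\kappa\pi$.

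\emph{Step 4: pairwise markets stay away from the three-firm edge.} Fix $0<\pi<\ps$, and put $a=w(\pi)$ and $\beta=(b-a)/5$. For $\zeta\in[0,1]$, let $\psi_\zeta$ and $J_\zeta$ correspond to $\theta(u)=\zeta(u-\beta)_+$. Then
\[
\psi_0(t,r)=(\min\{t,r\}-a)_+,\qquad J_0(t)=\int_a^{\max\{t,a\}}\frac{dr}{g(r)},\qquad J_0(b)=\ln\frac{p^*}{p(\pi)} .
\]
Let $\nu$ be the measure on $(0,b]$ with $\nu([r,b])=1/g(r)$. It gives positive mass to every nondegenerate interval. By Tonelli's theorem, $J_\zeta(t)=\int\psi_\zeta(t,r)\,\nu(dr)$.

Suppose $t\le b-\beta$. Since $\psi_\zeta(t,r)\le\psi_0(t,r)+\zeta b\,\mathbf 1\{r\ge\beta\}$,
\[
J_\zeta(t)\le J_0(b-\beta)+\zeta b/g(\beta).
\]
Fix $\zeta>0$ small enough that the right-hand side is below $J_0(b)$.

Suppose instead that $t>b-\beta$. Then $r-t<\beta$ for all $r\in[0,b]$, so $\psi_\zeta(t,\cdot)\le\psi_0(t,\cdot)$. For $r\in[a+\beta,a+2\beta]$ we have $t-r>2\beta$ and $r-a\ge\beta$, so $\psi_\zeta(t,r)\le\psi_0(t,r)-\zeta\beta$. Hence
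\[
J_\zeta(t)\le J_0(b)-\zeta\beta\,\nu\bigl([a+\beta,a+2\beta]\bigr).
\]

The two cases give $\lambda:=\sup_tJ_\zeta(t)<J_0(b)$. By Lemma~\ref{lem:account} with $\mu=0$ and by Theorem~\ref{thm:wide},
\[
\Lp(\pi)\le w(\pi)+\lambda\pi<w(\pi)+\pi J_0(b)=\Lambda_3(\pi).
\]
Together with Step~3, this proves (ii). \qed

\subsection*{Proof of Theorem~\ref{thm:entropy}}

\emph{Step 1: few consumers face a high price at home.} Let $u\in(0,b]$, and suppose that a consumer's home firm $i$ sets $t_i\ge u$. If $r_i<u/2$, she has a second option $j$, and \eqref{eq:margin} gives $r_j\ge t_i-r_i>u/2$. In either case some firm has a reservation burden of at least $u/2$. By \eqref{eq:ic} and \eqref{eq:g},
\begin{equation}\label{eq:home}
\Pr(\text{the home firm's burden is at least }u)\le\frac{\pi}{g(u/2)}\le\frac{2\kappa\pi}{u}.
\end{equation}

\emph{Step 2: the loss in one cell.} Fix $\alpha=(i,s)$. Let $E$ be the event that $i$ is the home firm and $s_i=s$. As $\alpha$ varies, these events partition the consumers. Suppose that $\omega=\Pr(E)>0$. On $E$ we have $Y=\min\{t_i,r_i\}$, and $t_i$ and $r_i$ are independent given $E$. Therefore
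\[
\E[Y;E]=\int_0^b\Pr(t_i\ge u\mid E)\,\Pr(r_i\ge u,\ E)\,du .
\]
By \eqref{eq:home}, the first factor is at most $\min\{1,2\kappa\pi/(\omega u)\}$. By \eqref{eq:ic}, the second is at most
\[
\min\{\omega,\Pi_\alpha/g(u)\}\le\min\{\omega,\Pi_\alpha/u\}+\Pi_\alpha h(u).
\]
If $\Pi_\alpha=0$, the cell contributes no loss. Otherwise
\begin{align*}
\E[Y;E]&\le\int_0^\infty\min\Bigl\{1,\frac{2\kappa\pi}{\omega u}\Bigr\}\min\Bigl\{\omega,\frac{\Pi_\alpha}{u}\Bigr\}\,du+\Pi_\alpha\int_0^bh\\
&=\Pi_\alpha\Bigl(1+\ln\frac{2\kappa\pi}{\Pi_\alpha}+1+\int_0^bh\Bigr)=\Pi_\alpha\Bigl(\ln\frac{\pi}{\Pi_\alpha}+K\Bigr).
\end{align*}
The first equality splits the integral at $\Pi_\alpha/\omega$ and $2\kappa\pi/\omega$, and the second uses \eqref{eq:h}. Summing over cells proves (i).

\emph{Step 3: counting cells.} Under public segmentation, each segment is a market with $n$ cells, so its entropy is at most $\ln n$. Apply (i) to each segment with positive profit and add the results. Segments with zero profit have zero loss by \eqref{eq:log}. This gives the upper bound in (ii). In (iii) there are at most $2S$ cells, so $H\le\ln(2S)$.

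For the lower bounds, use Lemma~\ref{lem:ladder} with $m=2$ and with $M=n-1$ or $M=S-1$. Then $\tau=O(\ln M)$, and \eqref{eq:ladder} gives $L/\pi\ge\ln M-\ln2-o(1)$ as $M\to\infty$. Bounded values of $n$ and $S$ are covered by a fully captive market, in which $L/\pi=\kappa\ge1$. \qed

\end{document}
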